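# LINEAR FRACTIONAL PROGRAMMING: A BICRITERIA METHOD WITH A STRONGLY POLYNOMIAL NUMBER OF SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A ratio of affine functions $f_1\ge0$, $f_2>0$ is minimized over a nonempty compact polyhedron with $m$ equations and $n$ nonnegative variables. The bicriteria method of Clímaco and Cardoso does this by solving finitely many linear programs with objective $f_1-\alpha f_2$. We give a new choice of $\alpha$ for which $O(m^2n^4\log^2n)$ such programs suffice, for arbitrary real data, provided the solver returns extreme points. The bound falls to $O(mn^3\log^2n)$ if the solver also reports the optimality range of its final basis. The method never reads the constraints, and the only auxiliary problems it solves are least squares problems. The bounds hold for any rule that decides on which side of $\alpha$ the search continues.

## 1. Introduction

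The purpose of this work is to bound, by a polynomial in the dimensions alone, the number of linear subproblems that a parametric method needs to solve

$$\min\{f(x)=f_1(x)/f_2(x):x\in X\}\qquad(P_1)$$

where:

- $f_i(x)=c_i^tx+\beta_i$, with $c_i\in\mathbb R^n$, $\beta_i\in\mathbb R$, $i=1,2$;
- $X=\{x\in\mathbb R^n:Ax=b,\ x\ge0\}$ is nonempty and compact, with $A\in\mathbb R^{m\times n}$, $m<n$;
- $f_1\ge0$ and $f_2>0$ on $X$.

These are the hypotheses of Clímaco and Cardoso [1]. They associate with $(P_1)$ the bicriteria problem of minimizing $f_1$ and maximizing $f_2$, and explore it through the subproblems

$$\min\{h_\alpha(x)=f_1(x)-\alpha f_2(x):x\in X\}.\qquad(P_\alpha)$$

As in [1], solving $(P_\alpha)$ means obtaining an optimal extreme point $\hat x_\alpha$. Ties may be broken in any way. The optimal value $\hat h_\alpha$ is a concave function of $\alpha$, and its only zero is $\min_Xf$. We say that the solver has *ranging* if $A$ has full row rank and the solver also reports the interval of parameters for which its final basis stays optimal, as the simplex method can.

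The main theorem of [1] (Theorem 5) states that its algorithm ends after finitely many steps. The proof counts extreme points, of which there may be exponentially many.

For the related methods of Isbell and Marlow [2], Dinkelbach [3] and Ibaraki [4], the general estimates depend on the size of the numbers or on a tolerance. Wang, Chen and Xia [5] have recently found the optimal error rates of such root finding methods when the slopes are bounded. These rates concern approximation, not exact termination.

Bounds independent of the numbers are known for special feasible sets. For subsets of $\{0,1\}^n$ they start with Radzik [6]. Dadush, Koh, Natura and Végh [7] obtained $O(n\log n)$ subproblems in that case, and also treated systems with two variables per inequality. They ask whether a strongly polynomial algorithm for linear optimization over a domain yields one for fractional optimization over the same domain. The parametric search of Megiddo [8] does so when the solver handles the costs only through additions and comparisons. We know of no earlier parametric method with a bound polynomial in $m$ and $n$ for arbitrary real data and an arbitrary solver.

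The situation is different if general linear programs may be solved on the side. Then $(P_1)$ is a single such program [9], and a strongly polynomial algorithm for these, with $O(nm^2+m^{50})$ operations, has been announced in [10]. Even with $A$ and $b$ hidden, $O(n)$ subproblems would then suffice: minimize $f$ over the nonnegative part of the affine hull of the points seen so far, and use the result as the next $\alpha$. We solve no such programs and do not use [10]. Moreover, our bound holds for an arbitrary search rule, a setting that these two reductions do not cover.

Logarithms are in base 2. Let $p\le(m+2)(n+1)$ be the number of nonzero entries of $A,b,c_1,c_2$. Put $H=p\log n$ for real data, and $H=\min\{p\log n,\log L\}$ for rational data of encoding length $L\ge n$. We prove that $(P_1)$ is solved exactly with the following numbers of subproblems.

| Solver | General bound | Real data | Rational data |
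|---|---|---|---|
| extreme point only | $O(n^2H^2)$ | $O(m^2n^4\log^2n)$ | also $O(n^2\log^2L)$ |
| with ranging | $O(n^2H\log n)$ | $O(mn^3\log^2n)$ | also $O(n^2\log n\log L)$ |

The remaining work is at most $O(n^2)$ times these bounds. This gives a direct positive answer to the question of [7] for polytopes in the standard form above.

Several ingredients have precedents. Weighted least squares steps were used for exact linear programming by Vavasis and Ye [11]. Bounding dual variables through primal ones is familiar from that line of work; see [12]. Squaring a step factor after a success is used in real root refinement [13]. Lemma 3.1 is a pigeonhole argument of the kind used by Strassen [14], and plays the role that Goemans' lemma on geometric sequences plays in [6, 7].

## 2. The bicriteria method with extrapolation

A *rule* labels each solved pair $(\alpha,\hat x_\alpha)$ as *low* or *high*. For $(P_1)$, low will mean $\hat h_\alpha>0$. Until Theorem 4 the rule is arbitrary, and it may depend on the history.

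A *bracket* consists of a low pair $(\alpha_B,x_B)$ and a high pair $(\alpha_A,x_A)$ with $\alpha_B<\alpha_A$. We use the same word for the interval $[\alpha_B,\alpha_A]$. The bracket is *terminal* if $x_A$ is optimal for $(P_{\alpha_B})$ or $x_B$ is optimal for $(P_{\alpha_A})$. In that case one of the two points is optimal at both ends, and hence throughout the interval.

Theorem 1 below extracts upper bounds on reduced costs from a bracket. Theorem 2 turns guessed values of these costs into a predicted parameter. The algorithm alternates between the two, and Theorem 3 counts its steps. The lemmas needed only for that count are in the appendix.

**Lemma 1.1**

*If the bracket is not terminal, then $c_2^t(x_A-x_B)>0$. The vector and the chord slope*

$$v=\frac{x_A-x_B}{c_2^t(x_A-x_B)},\qquad\sigma=c_1^tv$$

*satisfy $Av=0$, $c_2^tv=1$ and $\alpha_B<\sigma<\alpha_A$.*

*proof:*

Let $u=x_A-x_B$. Since the bracket is not terminal, both numbers

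$$h_{\alpha_B}(x_A)-h_{\alpha_B}(x_B)=c_1^tu-\alpha_Bc_2^tu,\qquad h_{\alpha_A}(x_B)-h_{\alpha_A}(x_A)=\alpha_Ac_2^tu-c_1^tu\tag{1}$$

are positive. Their sum is $(\alpha_A-\alpha_B)c_2^tu$, so $c_2^tu>0$. Dividing (1) by $c_2^tu$ gives the bounds on $\sigma$. □

For a real number $\alpha^*$, let $y$ be an optimal dual solution of $(P_{\alpha^*})$, and put $s=c_1-\alpha^*c_2-A^ty$. By linear programming duality,

$$s\ge0,\qquad s^tx=h_{\alpha^*}(x)-\hat h_{\alpha^*}\quad\forall x\in X.\tag{2}$$

The algorithm knows neither $\alpha^*$ nor $s$.

**Theorem 1**

*If a nonterminal bracket contains $\alpha^*$ and has width at most $\Delta$, then $s_j|v_j|\le\Delta$ for every $j$.*

*proof:*

Write $\alpha^*=(1-\mu)\alpha_B+\mu\alpha_A$ with $0\le\mu\le1$. By concavity,

$$\hat h_{\alpha^*}\ge(1-\mu)h_{\alpha_B}(x_B)+\mu h_{\alpha_A}(x_A).$$

Since $h_\alpha(x)$ is affine in $\alpha$, relation (2) gives

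$$s^tx_A\le(1-\mu)\,[h_{\alpha_B}(x_A)-h_{\alpha_B}(x_B)],\qquad s^tx_B\le\mu\,[h_{\alpha_A}(x_B)-h_{\alpha_A}(x_A)].$$

By (1), $s^t(x_A+x_B)\le(\alpha_A-\alpha_B)\,c_2^t(x_A-x_B)$. The vectors $s,x_A,x_B$ are nonnegative, so $s_j|(x_A-x_B)_j|\le s^t(x_A+x_B)$. The result follows. □

Now let $U\ne\{0\}$ be the space spanned by some vectors $v$ of earlier brackets, and let $J$ be the union of their supports. Given weights $\omega_j>0$, $j\in J$, define

$$g=\arg\min\Big\{\sum_{j\in J}\omega_j^2z_j^2:\ z\in U,\ c_2^tz=1\Big\},\qquad\tilde\alpha=c_1^tg,\qquad R=\sum_{j\in J}\omega_j|g_j|>0.\tag{3}$$

**Theorem 2**

*(a) If $\omega_j\ge s_j$ for all $j\in J$, then $|\tilde\alpha-\alpha^*|\le R$.*

*(b) For every $v\in U$ with $c_2^tv=1$, there is $j\in J$ with $\omega_j|v_j|\ge R/n$.*

*proof:*

(a) Since $Ag=0$ and $c_2^tg=1$, we have $\tilde\alpha-\alpha^*=(c_1-\alpha^*c_2)^tg=s^tg$. As $g$ vanishes outside $J$, $|s^tg|\le R$.

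(b) By the Cauchy–Schwarz inequality and the minimality of $g$,

$$R\le\sqrt n\Big(\sum_{j\in J}\omega_j^2g_j^2\Big)^{1/2}\le\sqrt n\Big(\sum_{j\in J}\omega_j^2v_j^2\Big)^{1/2}\le n\max_{j\in J}\omega_j|v_j|.\qquad\square$$

Thus, if the weights are valid upper bounds on $s$, a short search near $\tilde\alpha$ produces a bracket that certifies a better bound for some coordinate. The algorithm keeps a certified bound $q_j$ for each $j\in J$, and guesses that it can be divided by the square of a previous gain. The guesses are kept on stacks, so that they can be withdrawn.

Two procedures are needed. In both, $\sigma$ denotes the chord slope of the current bracket.

**PROBE($\alpha$).** If $\alpha$ is not interior to the bracket, do nothing. Otherwise solve $(P_\alpha)$, apply the rule, and replace the low or the high pair accordingly. If the new bracket is terminal, STOP the whole algorithm.

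After PROBE($\alpha$), the number $\alpha$ is not interior to the bracket.

**TIGHTEN**, without ranging.

1. Put $\sigma_0\leftarrow\sigma$ and call PROBE($\sigma_0$). Put $e\leftarrow1$ if now $\sigma_0=\alpha_B$, and $e\leftarrow-1$ otherwise.
2. Put $\lambda\leftarrow|\sigma-\sigma_0|$, and create a stack with the single entry 2.
3. While the stack is not empty, let $\theta$ be its top entry and call PROBE($\sigma_0+e\theta\lambda$).
   - If the bracket lies within distance $\theta\lambda$ of $\sigma_0$, pop $\theta$.
   - Otherwise put $\lambda'\leftarrow|\sigma-\sigma_0|$, push $(\lambda'/\lambda)^2$, and put $\lambda\leftarrow\lambda'$.
4. Return $\Delta=2\lambda$.

**TIGHTEN**, with ranging. Call PROBE at the upper end of the range of the basis of $x_B$, using that basis as the solution. Do the same at the lower end of the range of the basis of $x_A$. Return $\Delta=\alpha_A-\alpha_B$.

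**Algorithm:**

**0.** Start from a bracket. If it is terminal, STOP. Put $U\leftarrow\{0\}$ and $J\leftarrow\emptyset$, and create empty stacks $T_1,\dots,T_n$.

**1.** If $U=\{0\}$, go to step 2. Otherwise, for $j\in J$, let $\theta_j$ be the top entry of $T_j$, or 1 if $T_j$ is empty. Put $\omega_j\leftarrow q_j/\theta_j$ and compute (3). Apply PROBE in a binary search, starting at $i=0$, over the points

$$\tilde\alpha+\frac{iR}{4n},\qquad i\in\mathbb Z,\ |i|\le4n+1,$$

until none of them is interior to the bracket.

**2.** Put $\Delta\leftarrow$ TIGHTEN, and compute $v$ for the resulting bracket.

**3.** Execute the first case that applies, and return to step 1.

- **(a)** If $v\notin U$, put $U\leftarrow U+\mathbb Rv$. Add to $J$ each $j\notin J$ with $v_j\ne0$, and put $q_j\leftarrow\Delta/|v_j|$ for these $j$.
- **(b)** If some $j\in J$ satisfies $\Delta\le\omega_j|v_j|/2$, choose one. Put $q'\leftarrow\Delta/|v_j|$, push $(q_j/q')^2$ on $T_j$, and put $q_j\leftarrow q'$.
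- **(c)** Otherwise pop the top entry of every nonempty stack $T_j$.

**Theorem 3**

*Let $X$ be nonempty and compact. For any real data, any rule and any initial bracket, the algorithm reaches a terminal bracket after $O(n^2H^2)$ subproblems and applications of the rule. With ranging, $O(n^2H\log n)$ suffice.*

*proof:*

Let $K=O(H)$ be the number of scales given by Lemma 3.1. By Lemma 3.3 each iteration is finite. The brackets of a run are nested compact intervals, so they have a common point $\alpha^*$, even if the run is infinite. Fix this point and a vector $s$ as in (2).

*The certified bounds.* Every value given to $q_j$ has the form $\Delta/|v_j|$, where $\Delta$ bounds the width of the bracket by Lemma 3.3. By Theorem 1,

$$q_j\ge s_j\qquad\forall j\in J\tag{4}$$

at all times. Put $r_j=\log(q_j/s_j)\in[0,\infty]$, with $r_j=\infty$ if $s_j=0$.

In case (b), $q_j/q'\ge2\theta_j$. The entry $\theta$ that is pushed is therefore at least $4\theta_j^2$. If $r_j$ is finite, it falls by exactly $\frac12\log\theta$. Otherwise $q_j$ never changes once it is defined. Hence Lemma 3.2 applies to each stack $T_j$, with the quantity $r_j$.

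*Application of steps 1 and 2.* We claim that if $v\in U$ in step 3, and $\omega_j\ge s_j$ for all $j\in J$, then case (b) applies.

Since $v\ne0$, step 1 was not skipped. By Theorem 2(a), $\alpha^*$ lies strictly between the first and last points of step 1. After that step the bracket contains $\alpha^*$ and has none of those points in its interior. It therefore lies between two consecutive points, and its width is at most $R/(4n)$.

Lemma 3.3 gives $\Delta\le R/(2n)$. By Theorem 2(b), some $j$ satisfies $\Delta\le\omega_j|v_j|/2$. This proves the claim.

*Application of step 3.* Case (a) raises the dimension of $U$, so it occurs at most $n$ times.

Whenever case (c) occurs, the claim gives an index $k\in J$ with $q_k/\theta_k<s_k$. By (4), $\theta_k>1$, so $T_k$ is not empty. Also $r_k<\log\theta_k$. The pop from $T_k$ is therefore *justified* in the sense of Lemma 3.2. Each stack has at most $4K$ justified pops, so case (c) occurs at most $4nK$ times.

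Each occurrence of (c) removes at most $n$ entries. There are thus at most $4n^2K$ pops in all. Since the stacks together never hold more than $nK$ entries, case (b) occurs at most $4n^2K+nK$ times.

Counting the last, incomplete iteration, there are at most

$$4n^2K+5nK+n+1\tag{5}$$

iterations. Step 1 makes $O(\log n)$ calls to PROBE. Step 2 makes $O(K)$ calls, or two with ranging. Since $H\ge\log n$, the stated bounds follow. □

We now choose the rule. Recall that a differentiable function $\varphi$ is *pseudoconvex* if $\nabla\varphi(z)^t(z'-z)\ge0$ implies $\varphi(z')\ge\varphi(z)$.

**Theorem 4**

*(a) Under the hypotheses of Section 1, $(P_1)$ is solved exactly within the bounds of Theorem 3.*

*(b) Let $\varphi$ be continuously differentiable and pseudoconvex on an open convex set containing $\{(f_1(x),f_2(x)):x\in X\}$, with $\partial_1\varphi>0$. Let $\tau(x)$ be the value of $-\partial_2\varphi/\partial_1\varphi$ at $(f_1(x),f_2(x))$. Suppose that numbers $\alpha^-<\alpha^+$ with $\alpha^-<\tau\le\alpha^+$ on $X$ are given, and that $\tau(x)>\alpha$ can be tested. Within the same bounds, the algorithm finds a segment $[x_B,x_A]$ containing a minimizer of $\varphi(f_1,f_2)$ over $X$.*

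*proof:*

(a) Call a pair low if $\hat h_\alpha>0$, and solve $(P_0)$. If $\hat h_0=0$, then $\hat x_0$ is optimal, because $f_1\ge0$. Otherwise the pair is low. The parameter $f(\hat x_0)>0$ then gives a high pair, so we have an initial bracket.

Every bracket contains $\bar\alpha=\min_Xf$, the zero of $\hat h$. In the terminal bracket, one point $x\in\{x_A,x_B\}$ is optimal throughout the interval. Then $h_{\bar\alpha}(x)=0$, that is, $f(x)=\bar\alpha$. So the better of $x_A,x_B$ solves $(P_1)$.

(b) Call $(\alpha,x)$ low if $\tau(x)>\alpha$, and start from the parameters $\alpha^-$ and $\alpha^+$. The gradient of $\varphi(f_1,f_2)$ at $x$ is a positive multiple of $c_1-\tau(x)c_2$. By pseudoconvexity, any $x$ that is optimal for $(P_{\tau(x)})$ is therefore a minimizer.

Suppose that, in the terminal bracket, $x_A$ is optimal for $(P_{\alpha_B})$. If $\tau(x_A)\ge\alpha_B$, then $\tau(x_A)$ lies in the bracket, and $x_A$ is optimal for $(P_{\tau(x_A)})$. Otherwise $\tau(x_A)<\alpha_B<\tau(x_B)$. By continuity some $x\in[x_B,x_A]$ has $\tau(x)=\alpha_B$, and the whole segment is optimal for $(P_{\alpha_B})$.

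The case in which $x_B$ is optimal for $(P_{\alpha_A})$ is symmetric. □

Part (b) covers, for example, ratios $N(f_1)/M(f_2)$ of continuously differentiable functions, with $N\ge0$ convex, $N'>0$, and $M>0$ concave. It leaves a problem in one variable to be solved on the segment.

## 3. Evaluation of the error when the method is interrupted

The error estimate of [1] remains available for $(P_1)$, because a bracket is kept at all times. We have $\hat h_{\alpha_B}>0\ge\hat h_{\alpha_A}$. By concavity, the zero of $\hat h$ is at least

$$\underline\alpha=\alpha_B+(\alpha_A-\alpha_B)\frac{\hat h_{\alpha_B}}{\hat h_{\alpha_B}-\hat h_{\alpha_A}}.$$

The better of the two current points therefore has error at most

$$\delta=\min\{f(x_A),f(x_B)\}-\underline\alpha\le\alpha_A-\alpha_B.$$

Between two iterations, the proof of Theorem 3 uses only that the brackets are nested. A fixed number of further probes may thus be inserted there without changing the bounds. One may use the parameter of [1], the Isbell–Marlow parameter, or the midpoint. If the midpoint is probed after each iteration, then $\delta\le2^{-k}f(\hat x_0)$ after $k$ iterations.

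## 4. Example of Application

We take the example of [1, Section 4], for which $m=10$ and $n=12$ after adding slack variables. The images $(f_2,f_1)$ of its nondominated extreme points are

$$(15,27),\quad(28,30),\quad(41,37),\quad(43,39),\quad(44,42).$$

Without ranging, the method solves the following subproblems.

| Stage | $\alpha$ | Image of $\hat x_\alpha$ | $\hat h_\alpha$ | Label |
|---|---|---|---|---|
| start | $0$ | $(15,27)$ | $27$ | low |
| start | $9/5$ | $(43,39)$ | $-192/5$ | high |
| TIGHTEN | $3/7$ | $(28,30)$ | $18$ | low |
| TIGHTEN | $27/35$ | $(41,37)$ | $188/35$ | low |
| TIGHTEN | $11/7$ | $(43,39)$ | $-200/7$ | high |
| step 1 | $1$ | $(41,37)$ or $(43,39)$ | $-4$ | high |

In TIGHTEN, $\sigma_0=3/7$ and initially $\lambda=6/35$. The probe at $27/35$ raises $\lambda$ to $4/7$ and pushes $100/9$. That entry points beyond the bracket and is popped without a subproblem. The probe at $11/7$ empties the stack, and $\Delta=8/7$.

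Case (a) now gives $U=\mathbb Rv$. In the second iteration $g=v$ and $\tilde\alpha=1$, and the first probe makes the bracket terminal. The optimal value is $37/41$.

On this small problem the method uses six subproblems, against four in [1]. Its advantage is the guarantee in the worst case.

## 5. Computational Cost

We report no experiments. The work done outside the subproblems can, however, be bounded.

**Theorem 5**

*Let $N=n^2H^2$, or $N=n^2H\log n$ with ranging. Apart from the subproblems, the method of Theorem 4(a) performs $O(n^2N)$ arithmetic operations and comparisons. For rational data, every number it computes has encoding length polynomial in that of the input.*

*Consequently, if on a class of sets $X$ an optimal extreme point for a linear objective can be found in strongly polynomial time, then $(P_1)$ can be solved in strongly polynomial time on that class.*

*proof:*

Let the columns of $V$ be the vectors added in case (a), restricted to $J$. They are independent, and each satisfies $c_2^tv=1$. With $M=V^t\operatorname{diag}(\omega)^2V$, which is positive definite, the solution of (3) on $J$ is

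$$g=\frac{VM^{-1}\mathbf 1}{\mathbf 1^tM^{-1}\mathbf 1}.$$

In case (a) we recompute $M^{-1}$ and the orthogonal projector onto $U$. This costs $O(n^4)$ in all.

Each push or pop on a stack $T_j$ changes one weight, and so changes $M$ by a matrix of rank at most one. Updating $M^{-1}$ then costs $O(n^2)$, and there are $O(n^2K)$ such changes. Computing $g,\tilde\alpha,R$ and testing $v\in U$ cost $O(n^2)$ per iteration. A call to PROBE costs $O(n)$. By (5), the total is $O(n^4K+nN)=O(n^2N)$.

For rational data, the entries of $V$, the bounds $q_j$, the numbers $\sigma,\lambda,\Delta$, the range ends and the stack entries are all short in the sense of the appendix. They have polynomial length by Lemma 3.1. Every other number arises from these, from extreme points and from the data, through the formulas above and Gaussian elimination. Lengths therefore do not accumulate from one iteration to the next. □

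## 6. Conclusions

Under the hypotheses of [1], and with the same subproblems, finite termination has been replaced by a bound polynomial in $m$ and $n$. The bound does not depend on the magnitude of the data, on a condition number, on nondegeneracy, or on how the solver works. Since the rule is arbitrary, it also limits the number of trade-off questions needed to reach a terminal bracket in an interactive bicriteria search.

The result concerns the new choice of the parameter. We prove no such bound for the original choice in [1], and we do not claim that the exponents are optimal. The method uses all $n$ coordinates of the returned points, including slack variables, so it gives no polynomial bound for polytopes with exponentially many facets. For 0–1 feasible sets the bound of [7] remains better.

## Appendix

Let $\xi\in\mathbb R^p$ list the nonzero entries of $A,b,c_1,c_2$. A real number is *$d$-short* if it equals $P(\xi)/Q(\xi)$, where $Q(\xi)\ne0$ and $P,Q$ are integer polynomials, each of degree at most $d$ and with absolute values of coefficients summing to at most $2^d$. The sum, difference, product and quotient of two $d$-short numbers are $(2d+1)$-short.

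By Cramer's rule, the following *basic numbers* are $(m+1)^2$-short:

- the number 2;
- the coordinates of an extreme point $x$, and the values $c_1^tx$ and $c_2^tx$;
- the reduced costs of $c_1$ and $c_2$ in any basis.

A finite end of the range of a basis is a quotient of two reduced costs.

Each of $\sigma$, $v_j$, $\lambda$, $\Delta$, $q_j$ and the entries of all the stacks is, up to sign, an expression of bounded depth in basic numbers. Indeed, $\sigma$ and $v_j$ involve two extreme points. The number $\lambda$ involves two chord slopes. The number $\Delta$ is $2\lambda$ or a difference of range ends, and $q_j=\Delta/|v_j|$. A stack entry is 2 or the square of a quotient of two such numbers. The weights and the points of step 1 influence which extreme points occur, but do not enter these expressions.

All these numbers are therefore $D$-short, with $D=Cn^2$ for an absolute constant $C$. We call $D$-short numbers simply *short*. The *scale* of a number $\theta\ge2$ is $\lfloor\log\log\theta\rfloor$.

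**Lemma 3.1**

*The number $K$ of distinct scales of short numbers $\theta\ge2$ is $O(H)$. For rational data, short numbers have encoding length $O(DL)$.*

*proof:*

There are finitely many short numbers. Taking every second scale, we obtain $k=\lceil K/2\rceil$ short numbers $\theta_i=P_i(\xi)/Q_i(\xi)$ with $\theta_1\ge2$ and $\theta_{i+1}\ge\theta_i^2$. By induction,

$$\theta_i\ge2\,\theta_1\cdots\theta_{i-1}.$$

For $I\subseteq\{1,\dots,k\}$ put $\theta_I=\prod_{i\in I}\theta_i$, and order the sets $I$ by $\sum_{i\in I}2^i$. Each $\theta_I$ is then at least twice its predecessor. Hence the $2^{2^k}$ subset sums of the numbers $\theta_I$ are distinct.

Consider the polynomials

$$F_I=\prod_{i\in I}P_i\prod_{i\notin I}Q_i.$$

Since $F_I(\xi)=\theta_I\prod_iQ_i(\xi)$, their $2^{2^k}$ subset sums are distinct polynomials.

Each of these sums has degree at most $kD$ in $p$ variables, so it is determined by at most $(kD+1)^p$ coefficients. Each coefficient is an integer of absolute value at most $2^{k(D+1)}$. Counting such polynomials gives

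$$2^k\le(kD+k+2)(kD+1)^p\le(3kD)^{p+1}.$$

Thus $k\le(p+1)\log(3kD)$, and so $k=O(p\log(pD))=O(p\log n)$.

For rational data, let $W\le2^L$ be the product of the denominators of the entries of $\xi$. For a short number $P(\xi)/Q(\xi)$, both $W^DP(\xi)$ and $W^DQ(\xi)$ are integers of absolute value at most $2^{D(2L+1)}$. This gives the bound on the length, and also $K=O(\log(DL))=O(\log L)$. □

**Lemma 3.2**

*Consider a stack of short numbers, all at least 2, which is initially empty or holds one entry. Let $r\in[0,\infty]$ be a quantity that does not increase with time. Suppose that:*

*(i) each entry pushed is at least the square of the entry beneath it, if there is one;*

*(ii) when $r$ is finite, pushing $\theta$ is accompanied by a fall in $r$ of at least $\frac12\log\theta$.*

*Call a pop of $\theta$ justified if $r\le\log\theta$ at that moment. Then the stack never holds more than $K$ entries, and there are at most $4K$ justified pops.*

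*proof:*

By (i), entries present at the same time have different scales. This proves the first assertion.

Fix a scale $a$, and consider the entries of that scale whose pops are justified. Each one is pushed after the previous one has been popped. When the first is popped, $r<2^{a+1}$. By (ii), each later one lowers $r$ by at least $2^{a-1}$. Since $r\ge0$, there are at most three later ones. Summing over the $K$ scales completes the proof. □

**Lemma 3.3**

*Applied to a nonterminal bracket of width $w$, TIGHTEN makes $O(K)$ calls to PROBE, or two calls with ranging. Unless the algorithm stops, the resulting bracket and the returned number satisfy*

$$\alpha_A-\alpha_B\le\Delta\le2w.$$

*proof:*

*With ranging.* The bracket is not terminal, so the range of the basis of $x_B$ ends below $\alpha_A$. If its end equals $\alpha_B$, the probe does nothing. Otherwise a high label gives $x_A=x_B$ and stops the algorithm, while a low label moves $\alpha_B$ to that end. The other side is treated in the same way. So both ends of the resulting bracket are range ends, and $\Delta=\alpha_A-\alpha_B\le w$.

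*Without ranging.* By Lemma 1.1, $\sigma_0$ is interior to the initial bracket, and it becomes an end after the first probe. All later brackets lie on the side $e$ of $\sigma_0$, and $\lambda>0$.

Let $\Lambda$ be the distance from $\sigma_0$ to the far end of the current bracket, and put $r=\log(\Lambda/\lambda)$. Whenever $\lambda$ is set, $\lambda<\Lambda$ by Lemma 1.1. Afterwards $\Lambda$ can fall only to the distance $\theta\lambda>\lambda$ of a probed point. Hence $r\ge0$.

After the probe at $\sigma_0+e\theta\lambda$, that point is not interior to the bracket, so there are two cases.

- The bracket lies within distance $\theta\lambda$ of $\sigma_0$. Then $r\le\log\theta$, and the pop is justified.
- The bracket lies beyond the probed point. Then $\lambda'>\theta\lambda$, so the entry $(\lambda'/\lambda)^2$ exceeds $\theta^2$. Moreover, $r$ falls by at least half the logarithm of that entry.

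In neither case does $r$ increase, so Lemma 3.2 applies. All pops are justified. There are thus at most $4K$ pops and at most $5K$ pushes, which gives $O(K)$ calls.

The last entry popped is 2, so the final bracket lies on one side of $\sigma_0$ and within distance $2\lambda$ of it. Its width is at most $2\lambda=\Delta$. Finally, $\lambda$ is the distance between two points of the initial bracket, so $\Delta\le2w$. □
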